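# A Near-optimal Dimension Reduction for Angle-based Outlier Scores

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Angle-based outlier detection scores a point by the variance of the angles under which it sees the other pairs of points. Following up on the work of Pham and Pagh (KDD '12), we ask how many dimensions are needed to reproduce the scores of an arbitrary data set. We show that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ dimensions suffice to keep every score within additive error $\varepsilon$, whatever the number $n$ of points, and that $1/(2\varepsilon)-O(1)$ dimensions are sometimes necessary. A simple nonlinear random map achieves this error with high probability in $O(\varepsilon^{-1}\log(n/\varepsilon))$ dimensions, whereas the Johnson–Lindenstrauss bound is quadratic in $1/\varepsilon$. The lower bound comes from an extremal result: as $n\to\infty$, the least possible average score in $\mathbf R^d$ is $1/(2d)+O(d^{-2})$. The mean angle behaves very differently. We characterize all possible lists of mean angles and show that each occurs exactly in the plane.

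**Keywords:** outlier detection, angle-based, dimension reduction, random projection, majorization

## 1. INTRODUCTION

A point inside a cluster sees the other points in many directions, while an outlier sees them in a narrow cone. Kriegel et al. [10] turned this observation into an outlier factor for high-dimensional data. Pham and Pagh [16] introduced a variant, the variance of angles (VOA), and estimated it from the first two moments of the angle using random projections.

These scores were designed for high dimension, so it is natural to ask how much of the dimension they use. Given a data set, what is the smallest space containing a copy of it in which every point has nearly the same score?

The standard answer is to preserve every angle within $\varepsilon$, which takes $O(\varepsilon^{-2}\log n)$ dimensions [9, 13]. For distances, the factor $\varepsilon^{-2}$ is unavoidable even if only the average distortion matters [2]. The dependence on $\varepsilon$ is important here, because scores can be as small as about $1/d$ in $d$ dimensions.

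In this paper we answer the question up to a logarithmic factor for the variance, and exactly for the mean.

- For additive error $\varepsilon$ in every VOA, the worst-case dimension lies between $1/(2\varepsilon)-O(1)$ and $O(\varepsilon^{-1}\log\varepsilon^{-1})$.
- Every $n$-point set in $\mathbf R^d$ has average VOA at least $1/(2d+O(1))-O(1/n)$. Samples from a sphere show that the constant $2$ is sharp.
- Every data set has a planar copy with exactly the same mean angle at each point. The possible lists of mean angles are described by explicit linear inequalities.

Section 2 reviews related work. Section 3 states the results and describes the embedding, and Section 4 analyzes its error. Section 5 proves the lower bound, Section 6 treats the mean angle, and Section 7 concludes.

## 2. RELATED WORK

Earlier work on angle-based outliers [10, 15, 16] concerns the choice of score and its fast computation. We know of no earlier study of the dimension needed to realize the scores.

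Magen [13] extended the Johnson–Lindenstrauss lemma [9] to angles. Bartal, Fandina and Larsen [2] proved that average distance distortion $1+\varepsilon$ requires $\Omega(\varepsilon^{-2})$ dimensions, even for nonlinear maps.

The ingredients of our map have been used for other purposes. Sohler and Woodruff [19] keep the projection of each point on a subspace together with the length of its residual, and preserve $k$-median costs in $O(k/\varepsilon^2)$ dimensions. Hutch++ [14] treats a subspace exactly and sketches the remainder, which improves trace estimation from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ queries. Li et al. [12] use known norms to improve random projections. Our difficulties are that one map must serve all points at all scales, and that the angle is not smooth at collinear triples.

Díaz et al. [4] estimate intrinsic dimension from the variance of the angle between two uniform directions. Drivas and Retakh [5] bound the probability of an obtuse triangle over all distributions in $\mathbf R^d$. Our lower bound also holds for all distributions. It uses Hoeffding's decomposition [8] and a rank argument in the spirit of the Welch bound.

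Balister et al. [1] study the realization of prescribed individual angles. Our result on mean angles is closer in form to Landau's theorem on tournament scores [11]. Prescribing angles by convex minimization is an idea familiar from Rivin [17], and our potential is a randomly perturbed sorting function of the kind studied by Berthet et al. [3].

## 3. ALGORITHM DESCRIPTION

### 3.1 Scores and main results

Throughout, $S\subset\mathbf R^d$ is a set of $n\ge3$ distinct points. All implied constants are absolute.

**Definition 1** ([16]). *For $p\in S$, let $(a,b)$ be a uniformly random pair of distinct points of $S\setminus\{p\}$, and let $\Theta_{apb}$ be the angle between $a-p$ and $b-p$. Then $MOA_j(p)=\mathbf E[\Theta_{apb}^j]$ and $VOA(p)=MOA_2(p)-MOA_1(p)^2$.*

For an injection $\Phi$, we write $\Theta'_{apb}$ for the corresponding angle in $\Phi(S)$.

**Theorem 2.** *Let $0<\varepsilon,\gamma<1/2$. There is a random injection $\Phi:S\to\mathbf R^k$ with $k=O(\varepsilon^{-1}\log\frac1{\varepsilon\gamma})$, computable with $O(ndk)$ real operations, that has the following property. For each $p\in S$ and each fixed $\varphi\in C^2[0,\pi]$ with $|\varphi'|,|\varphi''|\le1$, with probability at least $1-\gamma$,*
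$$\big|\mathbf E_{a,b}\,\varphi(\Theta'_{apb})-\mathbf E_{a,b}\,\varphi(\Theta_{apb})\big|\le\varepsilon .$$

After a change of constants, this covers both moments and hence VOA. Taking $\gamma=n^{-2}$ preserves them at all points with probability $1-O(1/n)$.

**Theorem 3.** *There is a constant $C$ such that every $S\subset\mathbf R^d$ satisfies*
$$\frac1n\sum_{p\in S}VOA(p)\ge\frac1{2d+C}-\frac Cn .$$
*For all $d\ge2$ and $n\ge 3$, some $S$ has average VOA at most $1/(2d)+C/d^2$.*

**Theorem 4.** *Let $D(\varepsilon)$ be the least $k$ such that every $S$, of any size and dimension, has an injection into $\mathbf R^k$ that changes no VOA by more than $\varepsilon$. For $0<\varepsilon<1/2$,*
$$\frac1{2\varepsilon}-O(1)\le D(\varepsilon)\le O\Big(\frac1\varepsilon\log\frac1\varepsilon\Big).$$

For the mean angle it is convenient to use the *total* $T_S(p)=\binom{n-1}2MOA_1(p)/\pi$. Put $f(i)=i(n-1-i)$. The totals of a collinear set are $f(0),\dots,f(n-1)$. Let $C_j$ be the sum of the $j$ smallest of these numbers. We write $[j]=\{1,\dots,j\}$ and $T(A)=\sum_{i\in A}T_i$.

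**Theorem 5.** *Numbers $T_1\le\dots\le T_n$ are the totals of a non-collinear set in some Euclidean space if and only if*
$$T([j])>C_j\quad(1\le j\le n-2),\qquad T([n-1])\ge C_{n-1},\qquad T([n])=C_n .$$
*In that case they are the totals of a planar set. Hence every $S$ has a planar copy with the same $MOA_1$ at every point.*

### 3.2 Technical Overview

A random projection to $t$ dimensions perturbs a typical angle by about $t^{-1/2}$. These errors need not cancel in the score of $p$, for two reasons. Many triples may share a direction, and all of them share the point $p$.

We remove the first obstacle by keeping the span of a random sample unchanged. We remove the second by restoring the length of each residual after projecting it. The average first-order error is then a Gaussian quadratic form with a small Frobenius norm, and it is no larger than our bound on the second-order error.

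### 3.3 Preliminaries

#### 3.3.1 Gaussian projections

**Lemma 6** ([6]). *For a standard Gaussian vector $r$, the number $p\cdot r$ lies between $a\cdot r$ and $b\cdot r$ with probability $\Theta_{apb}/\pi$.*

The next lemma is the moment form of the Hanson–Wright inequality [7], applied to the block diagonal matrix with $t$ blocks $M/t$.

**Lemma 7.** *Let $G$ be a $t\times d$ matrix with independent $\mathbf N(0,1/t)$ entries, and let $B=G^\top G-I$. For a fixed matrix $M$ and $2\le q\le2t$,*
$$(\mathbf E|\langle M,B\rangle|^q)^{1/q}=O\big(\|M\|_F\sqrt{q/t}\big).$$

#### 3.3.2 The span of a sample

Fix $q=\lceil\ln\frac1{\varepsilon\gamma}\rceil$ and $t=q\lceil e/\varepsilon\rceil$. Bounds of the following kind are known from Nyström approximation [18]. We include a short proof.

**Lemma 8.** *Let $X_1,\dots,X_t$ be independent copies of a random vector $X$ with $|X|\le1$. With probability at least $1-\gamma$, every unit vector $v$ orthogonal to all the $X_i$ satisfies $\mathbf E(v\cdot X)^2\le\varepsilon$.*

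*Proof.* Let $P_j$ project onto the orthogonal complement of $X_1,\dots,X_j$, and put $A_j=P_j\mathbf E[XX^\top]P_j$. Let $u$ be the unit vector along $P_jX_{j+1}$, or zero if that vector vanishes. Jensen's inequality, applied in an eigenbasis of $A_{j+1}$ on the range of $P_{j+1}$, gives for integers $l\ge1$
$$\operatorname{tr}A_{j+1}^l\le\operatorname{tr}A_j^l-u^\top A_j^lu\le\operatorname{tr}A_j^l-X_{j+1}^\top A_j^lX_{j+1}.$$
So $g_l(j)=\mathbf E\operatorname{tr}A_j^l$ is nonincreasing in $j$, and $g_l(j)-g_l(j+1)\ge g_{l+1}(j)$.

Summing over $m=\lceil e/\varepsilon\rceil$ steps gives $g_{l+1}(j+m)\le g_l(j)/m$. Since $g_1(0)\le1$, we get $g_{q+1}(t)\le m^{-q}$. Therefore $\Pr[\|A_t\|>\varepsilon]\le m^{-q}\varepsilon^{-q-1}\le\gamma$. ∎

### 3.4 The embedding

**Algorithm 1** Embed($S,t$)

1. Draw $2t$ independent uniform ordered pairs of distinct points of $S$.
2. Let $U$ be the affine hull of the sampled points.
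3. Draw $G$ as in Lemma 7.
4. Write each $x\in S$ as $x_U+y_x$, where $x_U$ is its orthogonal projection on $U$.
5. Return $\Phi(x)=\big(x_U,\ |y_x|\,Gy_x/|Gy_x|\big)$, with second component $0$ if $y_x=0$.

In orthonormal coordinates on $U$, the image has fewer than $5t$ dimensions. The map is injective almost surely. Finding a basis of $U$ and mapping all points takes $O(ndt)$ operations, and the points can be mapped in parallel.

## 4. ERROR ANALYSIS

We need an expansion of the angle that remains valid near $0$ and $\pi$.

**Lemma 9.** *Let $w,w'$ be unit vectors at angle $\theta$. Choose $\sigma=\pm1$ with $\sigma\, w\cdot w'\ge0$, and put $s=|w-\sigma w'|$. Let*
$$\nu=\frac{w'-w\cos\theta}{\sin\theta},\qquad \nu'=\frac{w-w'\cos\theta}{\sin\theta},$$
*both taken as zero if $s=0$. Suppose $|\delta|,|\delta'|\le\eta$ and $|\delta-\sigma\delta'|\le\eta(s+\tau)$, where $\tau\ge0$ and $\eta$ is below a small absolute constant. Then the angle between $w+\delta$ and $w'+\delta'$ is*
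$$\theta-\nu\cdot\delta-\nu'\cdot\delta'+O(\eta^2+\eta\tau).$$

*Proof.* Negating $w'$ and $\delta'$ if necessary, assume $\sigma=1$. Moving $\delta'$ toward $\delta$ by at most $\eta\tau$ changes both the angle and the linear term by $O(\eta\tau)$. So we may assume $\tau=0$, and the case $s=0$ is then trivial.

Otherwise the unit vectors $w$ and $(w'-w)/s$ make an angle in $[\pi/2,3\pi/4]$. Hence some linear map $L$ with $\|L\|=O(\eta)$ has $Lw=\delta$ and $Lw'=\delta'$. Let $c$ be the unit-speed great circle arc from $w$ to $w'$. The new angle is the length of the radial projection of $(I+L)c$ on the unit sphere:
$$\int_0^\theta\frac{|(I+L)c\wedge(I+L)\dot c|}{|(I+L)c|^2}=\int_0^\theta\big(1+\dot c\cdot L\dot c-c\cdot Lc\big)+O(\eta^2).$$
The last two terms of the integrand form the derivative of $\dot c\cdot Lc$. Since $\dot c(0)=\nu$ and $\dot c(\theta)=-\nu'$, the claim follows. ∎

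We now prove Theorem 2. Fix $p$ and $\varphi$, and let $\mathbf E$ denote the average over $(a,b)$. It suffices to obtain error $O(\varepsilon)$ with probability $1-5\gamma$.

**The sample.** Let $N$ be the space of vectors orthogonal to $U$, and let $N'=N\cap y_p^\perp$. Denote the projections on these spaces by $P$ and $P'$. Put $w_a=(a-p)/|a-p|$, and let $\nu_{ab}$ be the vector $\nu$ of Lemma 9 for $(w_a,w_b)$.

Let $\rho$ be the least radius of a closed ball around $p$ containing at least $\varepsilon n$ points of $S$. Call $a\ne p$ *far* if $|a-p|\ge\rho$. Let $\chi$ indicate that $a$ and $b$ are both far, so that $\mathbf E[1-\chi]=O(\varepsilon)$. Put $u_a=y_a/|a-p|$ for far $a$, and $u_a=0$ otherwise.

With probability at least $1-\gamma$, the first $t$ pairs contain a point $o$ with $|o-p|\le\rho$. Then every far $a$ satisfies
$$|y_p|\le|a-p|,\qquad|y_a|\le|a-o|\le2|a-p|.\tag{1}$$

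Condition on these pairs, and apply Lemma 8 twice to the remaining $t$ pairs. First take $X=(a-o)/(2|a-p|)$ for far $a$, and $X=0$ otherwise. Then take $X=\nu_{ab}$. In both cases put $X=0$ if the pair contains $p$, which has probability at most $2/3$. The samples are orthogonal to $N$ in the first case and to $N'$ in the second. So, except with probability $2\gamma$,
$$\mathbf E(v\cdot u_a)^2\le12\varepsilon\quad\text{for all unit }v\in N,\tag{2}$$
$$\mathbf E(v\cdot\nu_{ab})^2\le3\varepsilon\quad\text{for all unit }v\in N'.\tag{3}$$
From now on, fix a sample with properties (1)–(3).

**One triangle.** Let $a,b$ be far and let $F=\operatorname{span}(y_p,y_a,y_b)$. Let $B_F$ be the compression of $B=G^\top G-I$ to $F$, and put $\eta=\|B_F\|$. Write $\hat y=y/|y|$, with $\hat0=0$, and $\beta_x=\hat y_x^\top B\hat y_x$.

On $F$, the map $G$ is $(I+B_F)^{1/2}$ followed by an isometry. For small $\eta$, the image triangle is therefore congruent to one with vertices
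$$x+\tfrac12(B_F-\beta_x)y_x+O(\eta^2|y_x|),\qquad x\in\{p,a,b\}.$$
By (1), the direction $w_a$ becomes that of $w_a+\delta_a+O(\eta^2)$, where
$$\delta_a=\frac{(B_F-\beta_a)y_a-(B_F-\beta_p)y_p}{2|a-p|}=\tfrac12(B_F-\beta_p)Pw_a-\tfrac12(\beta_a-\beta_p)u_a\tag{4}$$
and $|\delta_a|\le3\eta$.

If $y_a,y_p\neq0$, the nuclear norm of $\hat y_a\hat y_a^\top-\hat y_p\hat y_p^\top$ is twice the sine of the angle between them. Hence $|\beta_a-\beta_p||u_a|\le2\eta|P'w_a|$, and this also holds if $y_a$ or $y_p$ vanishes. With $\sigma,s$ as in Lemma 9, we obtain
$$|\delta_a-\sigma\delta_b|\le\eta\,(s+|P'w_a|+|P'w_b|).$$

Let $v_a$ be the unit vector along $P'w_a$, or zero, and put $\tau=|v_a\cdot w_b|=|v_a\cdot u_b|$. Then $|P'w_a|=v_a\cdot w_a\le\tau+s$ and $|P'w_b|\le\tau+2s$. Lemma 9, with $4\eta$ in place of $\eta$, gives
$$\Theta'_{apb}-\Theta_{apb}=-\nu_{ab}\cdot\delta_a-\nu_{ba}\cdot\delta_b+O(\eta^2+\tau^2).\tag{5}$$
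Also $\Theta'_{apb}-\Theta_{apb}=O(\eta)$. Both estimates are trivial when $\eta$ exceeds a constant, so they hold for every $\eta$.

Taylor's formula and the symmetry between $a$ and $b$ now give
$$\mathbf E\varphi(\Theta')-\mathbf E\varphi(\Theta)=-2\,\mathbf E[\chi\,\varphi'(\Theta)\,\nu_{ab}\cdot\delta_a]+O\big(\varepsilon+\mathbf E[\chi\tau^2]+\mathbf E[\chi\eta^2]\big).\tag{6}$$

**Second-order terms.** The vector $v_a$ does not depend on $b$. Conditioning on $a$ and using (2) gives $\mathbf E[\chi\tau^2]=O(\varepsilon)$.

In an orthonormal basis, $B_F$ has at most nine entries. By Lemma 7, the $L^{2q}$ norm of $\eta$ over the choice of $G$ is $O(\sqrt{q/t})=O(\sqrt\varepsilon)$. By Minkowski's inequality, $\mathbf E[\chi\eta^2]$ has $L^q$ norm $O(\varepsilon)$. By Markov's inequality, it is $O(\varepsilon)$ except with probability $e^{-q}\le\gamma$.

**First-order term.** Since $P\nu_{ab}\in F$, the first expression in (4) gives
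$$2\,\nu_{ab}\cdot\delta_a=\xi_{ab}^\top Bu_a-\frac{|y_p|}{|a-p|}\,(P'\nu_{ab})^\top B\hat y_p ,$$
where $\xi_{ab}=P\nu_{ab}-(\nu_{ab}\cdot\hat y_a)\hat y_a$ has length at most $1$. The projection $P'$, which allows us to use (3), appears because the length of $y_p$ was restored.

Thus the first term of (6) equals $\langle M,B\rangle$ for a matrix $M$ that does not depend on $G$. For any matrix $Z$ with $\|Z\|_F=1$,
$$|\langle M,Z\rangle|\le\mathbf E|Zu_a|+\mathbf E|\nu_{ab}\cdot P'Z\hat y_p|=O(\sqrt\varepsilon).$$
Here we applied (2) to the rows of $ZP$ and (3) to the vector $P'Z\hat y_p$. So $\|M\|_F=O(\sqrt\varepsilon)$. By Lemma 7 and Markov's inequality, $\langle M,B\rangle=O(\varepsilon)$ except with probability $\gamma$. This proves Theorem 2. ∎

**Removing the dependence on $n$.** We prove the upper bound of Theorem 4. It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$. If $n\le1/\varepsilon$, embed $S$ isometrically.

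Otherwise, call a point *bad* if $\Phi$ changes its VOA by more than $\varepsilon$. By Theorem 2, with $k=O(\varepsilon^{-1}\log\varepsilon^{-1})$ each point is bad with probability at most $\varepsilon$. Let $p^*$ have the largest VOA in $S$. With positive probability, $p^*$ is good and at most $2\varepsilon n$ points are bad. Fix such a $\Phi$.

Deleting or moving $O(\varepsilon n)$ points changes the angle distribution at any other point by $O(\varepsilon)$ in total variation. It therefore changes the variance by $O(\varepsilon)$.

Let $Q$ consist of the images of the good points other than $p^*$. For $x\notin Q$, let $v(x)$ be the variance of the angles at $x$ over pairs from $Q$. This function is continuous on the connected set $\mathbf R^k\setminus Q$ and tends to $0$ at infinity. Moreover, $v(\Phi(p^*))\ge VOA(p^*)-O(\varepsilon)$.

So for each bad $p$ there is a nonempty open set on which $v=VOA(p)+O(\varepsilon)$. Move the bad points to distinct unoccupied locations in these sets. Every score is now correct within $O(\varepsilon)$. ∎

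This last step uses the original scores, and we claim no running time for it.

## 5. LOWER BOUND

Let $p,a,b$ be independent samples from an atomless distribution on $\mathbf R^d$. Put $\Theta=\Theta_{apb}$ and $V=\mathbf E\,\mathbf{Var}[\Theta\mid p]$. We first show that
$$V\ge\frac1{2d+O(1)}.\tag{7}$$
We may assume that $V$ is below a small constant.

**Using the angle sum.** Write the orthogonal decomposition [8]
$$\Theta=\tfrac\pi3+g_0(p)+g(a)+g(b)+h(a,b)+j(p,a)+j(p,b)+l(p,a,b),$$
in which each function has mean zero in each of its arguments. The angles of a triangle sum to $\pi$, and the decomposition is unique. Hence $g_0=-2g$ and $h(a,b)+j(a,b)+j(b,a)=0$. In $L^2$ norms this gives $\|j\|\ge\|h\|/2$, and so
$$V=2\|g\|^2+\|h\|^2+2\|j\|^2+\|l\|^2\ge\tfrac32\|h\|^2,\qquad\mathbf{Var}\,\Theta=V+4\|g\|^2\le3V.\tag{8}$$

**Testing $h$.** Let $r$ be an independent standard Gaussian vector, and put $w=(a-p)/|a-p|$. For a bounded vector function $Y$ with mean zero, define $Z(p,r)=\mathbf E_a[\operatorname{sign}(r\cdot w)Y_a]$. Lemma 6 and the Cauchy–Schwarz inequality give
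$$\tfrac\pi2\,\mathbf E|Z|^2=-\mathbf E[\Theta\,Y_a\cdot Y_b]=-\mathbf E[h(a,b)\,Y_a\cdot Y_b]\le\|h\|\,\|\mathbf E\,YY^\top\|_F.\tag{9}$$

Let $R_x=\mathbf E_b[(x-b)/|x-b|]$, which has mean zero, and let $\Sigma=\mathbf E\,R_aR_a^\top$. For $Y=R$ we have $\mathbf E[Zr^\top]=\sqrt{2/\pi}\,\Sigma$. By Bessel's inequality, the left side of (9) is then at least $\|\Sigma\|_F^2$. Hence $\|\Sigma\|_F\le\|h\|$.

Consider the random vector
$$x=(x_1,x_2,x_3,x_4)=(|R_p|^2,\ w\cdot R_p,\ w\cdot R_a,\ R_p\cdot R_a).$$
Each of $x_1,-x_2,x_3$ is a conditional expectation of the cosine of an angle of the triangle. By (8), $\mathbf E\cos\Theta=\frac12+O(V)$ and $\mathbf E(\cos\Theta-\frac12)^2\le3V$. Also $\mathbf Ex_4=0$ and $\mathbf Ex_4^2=\|\Sigma\|_F^2\le V$.

The vector $x$ lies in the compact convex set given by $x_2^2\le x_1\le1$ and $|x_3|,|x_4|\le1$. For any fixed function $H$ that is smooth near this set, Taylor's formula therefore gives
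$$\mathbf EH(x)=H(\tfrac12,-\tfrac12,\tfrac12,0)+O(V).\tag{10}$$

**The sharp constant.** Now take $Y=\Sigma^{-1/2}R$, inverting $\Sigma$ on its range. The right side of (9) is at most $\sqrt d\,\|h\|$. We compare $Z$ with
$$Z'=\exp(-(r\cdot R_p)^2)\,\Sigma^{1/2}r .$$

The weight $\exp(-c(r\cdot R_p)^2)$ turns the law of $r$ into $(1+2cx_1)^{-1/2}$ times the Gaussian law with covariance $\Gamma=(I+2cR_pR_p^\top)^{-1}\preceq I$. Under that law, $\operatorname{sign}(r\cdot w)(r\cdot R_a)$ has mean $\sqrt{2/\pi}\,w^\top\Gamma R_a/\sqrt{w^\top\Gamma w}$. Using $c=1$ and $c=2$, together with (10) and $\operatorname{tr}\Sigma=\mathbf Ex_1$, we get
$$\mathbf E[Z\cdot Z']=\sqrt{\tfrac2\pi}\ \mathbf E\,\frac{x_3-2x_2x_4/(1+2x_1)}{\sqrt{1+2x_1-2x_2^2}}=\frac1{\sqrt{3\pi}}+O(V),$$
$$\mathbf E|Z'|^2\le\operatorname{tr}\Sigma\cdot\mathbf E(1+4x_1)^{-1/2}=\frac1{2\sqrt3}+O(V).$$
By Cauchy–Schwarz and (9), $\sqrt d\,\|h\|\ge1/\sqrt3-O(V)$. Then (8) gives $2dV\ge1-O(V)$, which is (7).

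**Finite sets.** Apply (7) to the uniform distribution on equal small balls around the points of $S$. With probability $1-O(1/n)$, the samples $p,a,b$ lie in three different balls. Letting the radius tend to zero proves the inequality of Theorem 3.

The vertices of a regular simplex all have VOA zero. Applying Theorem 3 to their images and letting $n\to\infty$ gives $\varepsilon\ge1/(2D(\varepsilon)+C)$. This completes the proof of Theorem 4.

**Sharpness.** Let $p,a,b$ be uniform on the unit sphere, and put $z=(a\cdot b,\ p\cdot a,\ p\cdot b)$. Then
$$\cos\Theta=\frac{1+z_1-z_2-z_3}{2\sqrt{(1-z_2)(1-z_3)}},\qquad\big(\Theta-\tfrac\pi3\big)^2=\tfrac13\Big(z_1-\frac{z_2+z_3}2\Big)^2+K(z)+O(|z|^4),$$
where $K$ is a fixed cubic form. The remainder bound is global because $\Theta$ is bounded.

The quadratic term has mean $1/(2d)$. By sign symmetry, the only cubic monomial with nonzero mean is $z_1z_2z_3$, whose mean is $d^{-2}$. Also $\mathbf E|z|^4=O(d^{-2})$. A variance is at most the mean squared deviation from $\pi/3$, so $n$ random points of the sphere have expected average VOA at most $1/(2d)+O(d^{-2})$. This completes the proof of Theorem 3. ∎

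## 6. EXACT MEAN ANGLES IN THE PLANE

We prove Theorem 5. The starting point is the identity behind the first moment estimator of [16]. If $\ell_p(r)$ points precede $p$ in direction $r$, then Lemma 6 gives
$$T_S(p)=\mathbf E_r\,f(\ell_p(r)).\tag{11}$$

### 6.1 Necessity

For almost every $r$, the ranks $\ell_p(r)$ are a permutation of $0,\dots,n-1$. By (11), the totals of any $j$ points sum to at least $C_j$, with equality for $j=n$.

Suppose equality holds for a set $A$ with $1\le|A|\le n-2$. Then $S\setminus A$ almost surely occupies ranks with the largest values of $f$. These ranks are consecutive, since $f$ is strictly concave. By Lemma 6, $\Theta_{apb}=0$ whenever $p\in A$ and $a,b\notin A$. This forces $S$ to be collinear.

### 6.2 Choosing the directions

Let $T$ satisfy the conditions of the theorem, and let $m$ be the least positive index with $T([m])=C_m$. Then $m\in\{n-1,n\}$ and $m\ge3$. We place point $i\le m$ on the ray with direction $e_i$. If $m=n-1$, we place point $n$ at the origin.

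The unit vectors $e_1,e_2,\dots$ repeat with period eight:

> east, west, north, south, west, east, south, north.

Call $2i-1$ and $2i$ *mates*. We use three properties of this sequence:

- Mates have opposite directions.
- Consecutive pairs of mates are perpendicular.
- The direction of an odd index next occurs five places later.

Let $H=\{i\le m:e_i\cdot r>0\}$ and $W(k)=\sum_{0\le i<k}f(i)=(n-2)\binom k2-2\binom k3$. For $A\subseteq[m]$, define
$$z(A)=\mathbf E_r\big[W(|A\cap H|)+W(|A\setminus H|)\big].$$
Almost surely $H$ splits each $[j]$ as evenly as possible, so $z([j])=C_j$. Since $f$ is nondecreasing up to $\lceil m/2\rceil-1$, the function $z$ is supermodular.

Put $Q(k)=2W(k/2)=k(k-2)(3n-2-k)/12$ and $\rho(A)=|\sum_{i\in A}e_i|^2$. The difference $|A\cap H|-|A\setminus H|$ has mean square $\rho(A)$. Expanding the cubic $W$ around $|A|/2$ gives
$$z(A)=Q(|A|)+\tfrac14(n-|A|)\,\rho(A).\tag{12}$$

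**Lemma 10.** *For every nonempty proper subset $A$ of $[m]$, we have $T(A)>z(A)$.*

*Proof.* Let $K$ be the polytope of nondecreasing $x\in\mathbf R^m$ with $x([j])\ge C_j$ for all $j$ and $x([m])=C_m$. We first show that $x(A)\ge z(A)$ on $K$. It suffices to treat the vertices of $K$.

*Reduction to one block.* As is standard, the vertices are block averages. To see this, call $j$ a kink if $x_j<x_{j+1}$, and suppose a kink has $x([j])>C_j$. The sequence $x([i])-C_i$ is concave between $j$ and each neighboring kink or endpoint, so it is positive strictly between these two neighbors. Adding or subtracting a small tent function with peak at $j$ to the partial sums keeps $x$ in $K$. Thus $x$ is not a vertex.

At a vertex, $[m]$ therefore splits into blocks $(\alpha,\beta]$ on which $x_i=(C_\beta-C_\alpha)/(\beta-\alpha)$. By supermodularity,
$$z(A)\le\sum_{\text{blocks}}\big(z([\alpha]\cup(A\cap[\beta]))-C_\alpha\big).$$
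So it is enough to prove, for $[\alpha]\subsetneq A\subsetneq[\beta]$, that
$$z(A)\le\frac{bC_\alpha+aC_\beta}{a+b},\qquad\text{where } a=|A|-\alpha,\ \ b=\beta-|A|.\tag{13}$$

Let $\alpha',\beta'\in\{0,1\}$ be the parities of $\alpha,\beta$, and write $\rho=\rho(A)$. Apply (12) to $[\alpha]$, $A$ and $[\beta]$. Four times the right side of (13) minus four times its left side equals
$$b\Big(\frac{a(a+2b)}3+\alpha'-\rho\Big)+(n-\beta)\Big(ab+\frac{\alpha'b+\beta'a}{a+b}-\rho\Big).$$
It therefore suffices to show
$$\text{(I)}\ \ \rho\le a(a+2b)/3+\alpha',\qquad\qquad\text{(II)}\ \ \rho\le ab+\alpha'\beta'.$$
When $a\ge b$, (II) implies (I).

*Proof of (I) and (II).* Call an element of $A$ *single* if its mate is not in $A$, and let $s$ be the number of single elements. Then
$$\rho\le s^2,\qquad s\le a+\alpha',\qquad s\le b+\beta'.$$
Put $u=\min(a,b)$. If $s\le u$, both claims follow. Otherwise $s=u+1$. In that case $\alpha'=1$ if $a\le b$, and $\beta'=1$ if $b\le a$.

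Suppose the single elements do not all have the same direction. Then $\rho\le u^2+1$. This gives (II), because either $ab\ge u^2+1$, or $a=b$ and $\alpha'\beta'=1$. It also gives (I) when $a<b$.

Suppose instead that they all have the same direction, so $\rho=(u+1)^2$. They lie in $u+1$ pairs of mates, no two of them consecutive. The odd members of these pairs lie between $\alpha$ and $\beta$ inclusive. Hence $a+b\ge4u$, with equality only if $\alpha'\beta'=1$. Thus $ab+\alpha'\beta'\ge3u^2+1\ge(u+1)^2$, which is (II).

In this case, for $a<b$, claim (I) reads $b\ge a+3$. If $a\ge2$, it follows from $b\ge3a$. If $a=1$, the single elements are the odd index $\alpha$ and a later index with the same direction. Then $\beta\ge\alpha+5$, so $b\ge4$.

*Strictness.* For the block $(0,m]$, inequality (I) is strict. If $a<b$, this follows from $\rho\le a^2$, and if $a>b$, from (II). If $a=b$, equality would require one element from every pair of mates, all with the same direction. This is impossible since $m\ge3$.

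Hence the constant vector $\bar x\in K$ has $\bar x(A)>z(A)$ for all nonempty proper $A$. Since $T([j])>C_j$ for $0<j<m$, we can write $(T_1,\dots,T_m)=(1-\kappa)x+\kappa\bar x$ with $x\in K$ and a small $\kappa>0$. The lemma follows. ∎

Now rotate each pair of mates slightly, so that all $m$ rays are distinct. The expectation defining $z(A)$ is continuous in the directions, so Lemma 10 remains true. We also still have $z([m])=C_m$.

### 6.3 Choosing the radii

For $\lambda\in\mathbf R^m$, place point $i$ at $\exp(-\lambda_i)e_i$. Given $r$, put $y_i=\lambda_i-\ln|e_i\cdot r|$. Within each of $H$ and $[m]\setminus H$, assign the weights $f(0),f(1),\dots$ in increasing order of $y_i$, that is, from the outermost projection inward. Since $f(i)=f(n-1-i)$, point $i$ receives the weight $f(\ell_i(r))$. Define
$$\Psi(\lambda)=\mathbf E_r\sum_{i\le m}f(\ell_i(r))\,y_i .$$

By the rearrangement inequality, the sum is the maximum over all assignments of these weights within the two classes. It is therefore Lipschitz in $\lambda$, uniformly in $r$. For each $\lambda$, ties have probability zero. By dominated convergence and (11), $\partial\Psi/\partial\lambda_i$ exists and equals the total of point $i$.

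The terms $\ln|e_i\cdot r|$ are integrable. Dropping them from the maximum thus changes $\Psi$ by at most a constant $c_0$ independent of $\lambda$. With $A_y=\{i:\lambda_i\le y\}$, summation by parts gives
$$\Psi(\lambda)-\sum_{i\le m}T_i\lambda_i\ \ge\ \int_{-\infty}^{\infty}\big(T(A_y)-z(A_y)\big)\,dy-c_0\ \ge\ c_1(\max_i\lambda_i-\min_i\lambda_i)-c_0,$$
where $c_1>0$ by Lemma 10.

The left side is unchanged when a constant is added to every $\lambda_i$, so it attains a minimum. At a minimum, point $i$ has total $T_i$ for every $i\le m$. If $m=n-1$, the origin has total $T_n$, because the totals sum to $C_n$. Points $1,2,3$ are not collinear. This proves Theorem 5. ∎

## 7. CONCLUSION

We determined, up to a logarithmic factor, the worst-case dimension needed to reproduce the variance of angles at every point within additive error $\varepsilon$. It is nearly linear in $1/\varepsilon$ and independent of the size of the data set. We also found the least average variance of large sets in $\mathbf R^d$ up to $O(d^{-2})$, and showed that mean angles can always be reproduced exactly in the plane. We leave open whether the factor $\log\varepsilon^{-1}$ in Theorem 4 is needed, and whether the sphere is an exact minimizer of $V$ for large $d$.
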